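# Empirical central limit theorems for cluster functionals of deterministic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that central limit theorems for empirical processes of cluster functionals can hold with no decay of dependence. Let $X^*$ be a Bernoulli shift of finite range $d$, defined by an almost everywhere continuous function, whose marginal has no atom at its upper endpoint. Let $R$ be any finite non-decreasing function of the threshold. On every aperiodic dynamical system, for instance an irrational rotation, we construct a single stationary process $X$ with two properties. For every threshold $u$ and spacing $r\le R(u)$, its blocks of $r-d$ excesses have exactly the law of those of $X^*$. Moreover, the unordered collection of these blocks is asymptotically that of independent blocks in total variation, uniformly in $u$ and $r$. The conclusions of Drees and Rootzén (2010) then hold for $X$, for measurable functionals and all admissible thresholds, under conditions on one block only.

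We also prove two lower bounds. If the independent-block limit theorem holds at one threshold for all block lengths, the excesses are finitely dependent. The non-mixing AR(1)-process has no zero-entropy copy once block lengths of order $v^{-1}\log\log(1/v)$ are allowed, where $v$ is the exceedance probability.

## 1. Introduction

Drees and Rootzén [2010] proved uniform central limit theorems (CLT) for empirical processes of cluster functionals under $\beta$-mixing. Their functionals need only be measurable. Mixing fails for some simple models, such as the process of Andrews [1984],

$$X^*_k=\frac1b\,(X^*_{k-1}+\xi_k),\qquad k\in\mathbb Z,\tag{1}$$

where $b\ge2$ is an integer and the $\xi_k$ are independent and uniform on $\{0,\dots,b-1\}$. This has motivated weaker assumptions. Gómez [2015] uses covariance coefficients, and Bai and Zhang [2022] study a tail stability condition for tail statistics. Doukhan and Gómez [2015] propose to keep the whole measurable framework under the $\tau$-dependence of Dedecker and Prieur [2004].

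We ask how far the dependence assumption can be weakened while the full conclusion is kept. The answer is that no decay of dependence is necessary. Every Bernoulli shift of finite range, under two mild regularity conditions, has a copy in every aperiodic dynamical system (Theorem 1). The copy has the same blocks of excesses, and it satisfies the same limit theorems for all admissible thresholds and block lengths at once (Theorem 2). On an irrational rotation, its excesses over any fixed level have zero entropy and are neither mixing nor $\tau$-weakly dependent.

Theorems 3 and 4 mark the limits of this phenomenon. The block length has to be tied to the threshold, and finite range cannot be replaced by geometric $\tau$-dependence. We do not use the theorems of Doukhan and Gómez, because their $\tau$-condition is not sufficient as stated (Section 4.2).

The closest earlier work is in ergodic theory. Burton and Denker [1987] found in every aperiodic system a function satisfying the CLT, and Volný [1999] obtained the invariance principle. Kosloff and Volný [2022] obtained a lattice local limit theorem. It was extended to $\mathbb Z^d$ by Kosloff and Sanadhya [2024] and to non-ergodic systems by Chandgotia, Kosloff and Sanadhya [2026]. These results concern the partial sums of one function constructed for the purpose. Here one observable must serve for all measurable functionals, all thresholds and infinitely many block lengths, and it must reproduce exactly the clusters of a given dependent process.

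Copying a process during a fixed finite time is a standard use of Rokhlin's lemma. The difficulty is to control all sample sizes, at every threshold. We do so by recoding finitely many digits of the innovations at a time, without changing the counts of short words or touching the highest excesses. An inequality of Marton [1996] shows that the recoded sequence is almost independent of the original one in the Hamming sense, so that it can be read off the dynamical system. Passing to a limit through successive corrections is an idea familiar from Ornstein [1974].

Section 2 fixes the notation. Section 3 states the construction, the limit theorem and the lower bounds. Section 4 treats rotations, the blocks estimator of the extremal index and the $\tau$-condition. The proofs are in the Appendix.

## 2. Basic definitions and notations

### 2.1. Cluster functionals and their empirical process

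A *cluster functional* is a measurable real function on finite sequences of non-negative numbers which vanishes on null sequences and is unchanged when zeros are added at either end.

Let $X=(X_i)_{i\in\mathbb Z}$ be stationary. Given thresholds $u_n$ and scales $a_n>0$, put
$$X_{n,i}=\big((X_i-u_n)/a_n\big)_+,\qquad v_n=\mathbb P(X_1>u_n).$$
Let $m_n=\lfloor n/r_n\rfloor$ and $Y_{n,j}=(X_{n,i})_{(j-1)r_n<i\le jr_n}$, and write $Y_n=Y_{n,1}$. For a class $\mathcal F$ of cluster functionals,
$$Z_n(f)=\frac1{\sqrt{nv_n}}\sum_{j=1}^{m_n}\big(f(Y_{n,j})-\mathbb Ef(Y_n)\big),\qquad f\in\mathcal F.$$
We write $y^{[k]}$ for the first $k$ entries of $y$, and $\Delta_n(f)=f(Y_n)-f(Y_n^{[r_n-l_n]})$.

### 2.2. The models and the dynamical systems

Let $(\xi_i)$ be independent and uniform on $[0,1]$, and let $d\ge0$. The processes that we copy are
$$X_i^*=H(\xi_i,\xi_{i-1},\dots,\xi_{i-d}).$$
Put $v(u)=\mathbb P(X_0^*>u)$ and $x^*=\sup\{u:v(u)>0\}\le\infty$. We assume:

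**(M)** $H:[0,1]^{d+1}\to\mathbb R$ is measurable and continuous almost everywhere, and $\mathbb P(X_0^*=x^*)=0$.

Quantile functions are continuous almost everywhere. Hence (M) covers finite moving averages and moving maxima with any innovation law, provided there is no atom at $x^*$.

An *aperiodic system* $(\Omega,\mathcal A,\mathbb P,T)$ is an invertible measure-preserving map of a standard probability space whose periodic points form a null set. Ergodicity is not assumed.

### 2.3. Unordered blocks

For $u\in[-\infty,x^*)$ and $r>d$, define
$$B_j^{u,r}(X)=(X_i\vee u)_{(j-1)r<i\le jr-d},\qquad N_m^{u,r}(X)=\sum_{j=1}^m\delta_{B_j^{u,r}(X)}.$$
For finite $u$, the block $B_j^{u,r}$ records the positions and exact values of the excesses. The point measure $N_m^{u,r}$ forgets only the order of the blocks. For $X^*$, these blocks are independent.

We write $d_{TV}$ for the total variation distance between the laws of two random elements, normalized to be at most one.

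## 3. Central limit theorems without weak dependence

### 3.1. A copy of the clusters in every aperiodic system

**Theorem 1.** *Assume (M) and let $(\Omega,\mathcal A,\mathbb P,T)$ be an aperiodic system. Let $R:[-\infty,x^*)\to\mathbb N$ be non-decreasing, and let $\gamma_n>0$ satisfy $n\gamma_n\to\infty$. There is a measurable $h:\Omega\to\mathbb R$ such that $X_i=h\circ T^i$ satisfies, for all $u\in[-\infty,x^*)$, all $d<r\le R(u)$ and all $m\ge1$:*

*(i) $B_1^{u,r}(X)$ and $B_1^{u,r}(X^*)$ have the same law;*

*(ii) $d_{TV}\big(N_m^{u,r}(X),N_m^{u,r}(X^*)\big)\le\gamma_{mr}$.*

The function $R$ may grow arbitrarily fast. The simplest case, $d=0$ and $r=1$ with no threshold, already contains the classical theory of empirical processes.

**Corollary 1.** *Every aperiodic system carries a uniformly distributed $h$ such that the order statistics of $h\circ T,\dots,h\circ T^n$ are within $\gamma_n$, in total variation, of those of an independent uniform sample. If $\gamma_n\to0$, every Donsker class for the uniform law is a Donsker class for this sequence, with the same limit.*

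### 3.2. Fidis and uniform convergence

We use the following conditions, for all $f,g\in\mathcal F$ and $\epsilon>0$. A bar denotes centering.

**(B.1)** $l_n\to\infty$ and $l_n\ll r_n\ll v_n^{-1}\ll n$.

**(C.1)** $\mathbb E\big[\overline{f(Y_n)}^{\,2}\,\mathbf 1\{|\overline{f(Y_n)}|>\epsilon\sqrt{nv_n}\}\big]=o(r_nv_n)$.

**(C.2)** $(r_nv_n)^{-1}\mathrm{Cov}(f(Y_n),g(Y_n))\to c(f,g)$.

**(C.3)** $\mathbb E\big[\overline{\Delta_n(f)}^{\,2}\,\mathbf 1\{|\overline{\Delta_n(f)}|\le\sqrt{nv_n}\}\big]=o(r_nv_n)$ and $\mathbb P\big(|\overline{\Delta_n(f)}|>\sqrt{nv_n}\big)=o(r_n/n)$.

The last rate is that of Drees and Rootzén. For bounded $f$, conditions (C.1) and (C.3) follow from (B.1), since $\mathbb P(\Delta_n(f)\ne0)\le l_nv_n$.

For uniform convergence, let $\dot Y_{n,j}$ be independent copies of $Y_n$, defined as coordinates of a product space.

**(T)** The envelope of $\mathcal F$ is finite and $\sup_f|\mathbb Ef(Y_n)|<\infty$. For both $k_n=\lfloor m_n/2\rfloor$ and $k_n=\lceil m_n/2\rceil$, the processes $(nv_n)^{-1/2}\sum_{j\le k_n}(f(\dot Y_{n,j})-\mathbb Ef(Y_n))$ are asymptotically tight in $\ell^\infty(\mathcal F)$.

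This tightness for independent blocks is what bracketing and covering conditions are used to verify; see van der Vaart and Wellner [1996, §2.11]. Conditions (C.1)–(C.3) and (T) involve the law of a single block only.

**Theorem 2.** *Let $X$ be given by Theorem 1 with $R(u)=d+1+\lceil1/v(u)\rceil$ and $\gamma_n=n^{-1/2}$. Let $u_n,a_n,l_n,r_n$ be any sequences satisfying (B.1). For large $n$, the block $Y_n$ has the same law for $X$ as for $X^*$. Moreover:*

*(a) Under (C.1)–(C.3), the finite-dimensional distributions (fidis) of $Z_n$ converge to those of a centered Gaussian process with covariance $c$.*

*(b) If (T) also holds, $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$.*

The process $X$ depends neither on $\mathcal F$ nor on the four sequences.

### 3.3. Two lower bounds

In Theorem 1, $R(u)$ is arbitrary but finite. The next result shows that finiteness is needed, even if we drop the comparison with $X^*$ and ask only for a CLT. It applies to $E_i=X_i\vee u$ for any fixed $u$.

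**Theorem 3.** *Let $(E_i)_{i\in\mathbb Z}$ be a stationary real sequence and $l\ge0$. For $r>l$ put $B_j=(E_i)_{(j-1)r<i\le jr-l}$. Suppose that for every $r>l$ and every bounded measurable $f$,*
$$m^{-1/2}\sum_{j\le m}\big(f(B_j)-\mathbb Ef(B_1)\big)\ \Longrightarrow\ \mathcal N\big(0,\mathrm{Var}f(B_1)\big).$$
*Then $(E_i)$ is $l$-dependent.*

The process (1) is a Bernoulli shift of infinite range with geometrically decaying $\tau$-coefficients. For it, part (i) of Theorem 1 is already false.

**Theorem 4.** *Let $X^*$ be the process (1) and let $X$ be stationary. Suppose that for all $u<1$ close enough to $1$, the vectors $(X_i\vee u)_{1\le i\le r}$ and $(X^*_i\vee u)_{1\le i\le r}$ have the same law, where*
$$r=\Big\lfloor\frac{7b}{1-u}\log\log\frac1{1-u}\Big\rfloor.$$
*Then a process with the law of $X^*$ is a factor of $X$. In particular, every system carrying $X$ has entropy at least $\log b$.*

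**Remark 1.** The block length in Theorem 4 exceeds the range of (B.1) by a $\log\log$ factor, and we do not know whether this factor can be removed. In Theorem 1 the function $h$ is only measurable. We give no bound on the sample size from which the determinism of the excesses over a given level becomes visible.

## 4. Examples

### 4.1. Rotations and the blocks estimator of the extremal index

Let $T$ be an irrational rotation and let $X$ be as in Theorem 2. There are integers $q_k\to\infty$ such that $\varphi\circ T^{q_k}\to\varphi$ in $L^2$ for every $\varphi\in L^2$. For bounded $\phi$ it follows that
$$\mathrm{Cov}\big(\phi(X_0\vee u),\phi(X_{q_k}\vee u)\big)\longrightarrow\mathrm{Var}\,\phi(X_0\vee u).$$
So the excesses over any level $u<x^*$ are neither mixing nor $\tau$-weakly dependent.

The mixing condition for triangular arrays can fail as well. Suppose $v(u)\le1/3$. The probability of $A=\{\max_{1\le i\le s}X_i>u\}$ increases to one with $s$, by steps of at most $1/3$. Choose $s$ with $\mathbb P(A)\in[1/3,2/3]$. Then $\mathbb P(A\cap T^{-q_k}A)-\mathbb P(A)^2\ge1/5$ for large $k$. Thus, at any given lag, a long enough row of excesses has strong mixing coefficient at least $1/5$. Letting $u_n$, $l_n$ and $r_n$ increase slowly, we obtain sequences satisfying (B.1) along which this coefficient at lag $l_n$ stays at least $1/5$. Theorem 2 applies to these sequences too.

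For a concrete case, take $X_i^*=\max(\xi_i,\xi_{i-1}^2)$. Let $f(y)=\mathbf 1\{y\neq0\}$ and let $g(y)$ be the number of non-zero entries of $y$. An innovation above $u_n$ produces one or two excesses, each case with limiting probability $1/2$. Blocks with two such innovations contribute $O(r_n^2v_n^2)$ to every moment. Therefore
$$c(f,f)=\tfrac23,\qquad c(f,g)=1,\qquad c(g,g)=\tfrac53 .$$
Also $\mathbb Eg(Y_n)^4=O(r_nv_n)$ and $\mathbb E\Delta_n(g)^2=O(l_nv_n)$, which give (C.1) and (C.3).

Put $\widehat\theta_n=\sum_jf(Y_{n,j})/\sum_jg(Y_{n,j})$ and $\theta_n=\mathbb P(Y_n\ne0)/(r_nv_n)$, so that $\theta_n\to2/3$. Along the orbit of the rotation, for all sequences satisfying (B.1), Theorem 2 yields
$$\sqrt{nv_n}\,(\widehat\theta_n-\theta_n)\Longrightarrow\mathcal N(0,\,2/27).$$

### 4.2. The $\tau$-condition

Doukhan and Gómez assume $\tau_{1,n}(l_n)=o(1/r_n)$, where $\tau_{1,n}$ is the coefficient of the array $(X_{n,i})$. Comparing a Lipschitz function with its value at zero gives $\tau_{1,n}(l)\le2\mathbb EX_{n,1}$. If $X_{n,1}\le1$, their condition therefore follows from (B.1).

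Now take $X_i=\{x+i\alpha\}$, with $x$ uniform, $\alpha$ the golden ratio and $\{\cdot\}$ the fractional part. Let $a_n=v_n=n^{-1/2}$, $r_n=\lfloor n^{1/4}\rfloor$ and $l_n=\lfloor n^{1/8}\rfloor$. The distance from $k\alpha$ to $\mathbb Z$ is at least $1/(3k)$, so for large $n$ a block contains at most one excess. The functional $f(y)=\mathbf 1\{y\ne0\}$ then counts excesses, and it satisfies (C.1)–(C.3) with $c(f,f)=1$. However, the discrepancy bound for this rotation [Kuipers and Niederreiter, 1974, Ch. 2, §3] gives $Z_n(f)=O(n^{-1/4}\log n)$. Hence their Theorem 1 needs a further hypothesis.

Fast decay of $\tau$ does not give unordered independence either. Any two values $x,y$ of the process (1), taken at different times, satisfy $x=\{b^ky\}$ or $y=\{b^kx\}$ for some $k\ge1$. For excesses in two independent blocks, this has probability zero. For fixed $u$ and $r$, the total variation distance between the unordered blocks of (1) and independent copies thus tends to one as $m\to\infty$.

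## Appendix. Tools and proofs

### A.1. Two classical tools

*Rokhlin's lemma.* In an aperiodic system, for all $L\ge1$ and $\epsilon>0$ there is a set $\Omega_0$ such that $\Omega_0,\dots,T^{L-1}\Omega_0$ are disjoint and have total measure at least $1-\epsilon$.

*Marton's inequality* [Marton, 1996]. For laws $\nu,\rho$ on $A^L$, with $A$ finite, let $\bar d(\nu,\rho)$ be the least expected proportion of unequal coordinates in a coupling. If $\rho$ is a product measure, then
$$\bar d(\nu,\rho)\le\sqrt{\mathrm{KL}(\nu\|\rho)/(2L)} .$$

The next lemma is standard. An exact version for ergodic systems is Proposition 2 of Kosloff and Volný [2022].

**Lemma 1.** *Let $G$ be a finite-valued function on $\Omega$, let $\kappa$ be a law with finite support, and let $N\ge1$ and $\eta>0$. There is $U:\Omega\to\operatorname{supp}\kappa$ such that $(G\circ T^i,U\circ T^i)_{|i|\le N}$ is within $\eta$ in total variation of $(G\circ T^i,U_i)_{|i|\le N}$, where the $U_i$ are i.i.d. with law $\kappa$ and independent of $\omega$.*

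*Proof.* Take a Rokhlin tower of height $s\ge4N/\eta$ and measure at least $1-\eta/2$. Split its base according to $(G\circ T^i)_{0\le i<s}$. Split each piece further in the proportions $\kappa^{\otimes s}$, which is possible because $\mathbb P$ has no atom. On the $i$-th level above a piece, let $U$ be the $i$-th letter of the word attached to that piece. Define $U$ arbitrarily off the tower. Conditionally on any level $i$ with $N\le i<s-N$, the two laws agree. These levels have total measure at least $1-\eta$. $\square$

### A.2. Reduction to the innovations

Let $\Xi=\{0,1\}^{\mathbb N}$ carry the fair coin measure $\lambda$. Binary expansion maps $\Xi$ continuously onto $[0,1]$, so we regard $H$ as an almost everywhere continuous function on $\Xi^{d+1}$. For $\xi\in\Xi^{\mathbb Z}$, call $w_i(\xi)=(\xi_i,\dots,\xi_{i-d})$ the *window* at $i$.

By increasing $R$ and decreasing $\gamma_n$, we may assume that $R(u)\to\infty$ as $u\uparrow x^*$ and that $\gamma_n\to0$. Put $u^{(r)}=\inf\{u:R(u)\ge r\}$, so that $u^{(r)}\uparrow x^*$.

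A continuity point of $H$ in the closure of $\{H>u^{(r)}\}$ satisfies $H\ge u^{(r)}$. By (M), the measure of this closure tends to zero. By compactness we can choose decreasing sets $O_r\subset\Xi^{d+1}$, each depending on finitely many digits, such that
$$\{H>u^{(r)}\}\subset O_r,\qquad\lambda^{\otimes(d+1)}(O_r)\to0 .$$

Fix $r>d$ and let $I_j=\{(j-1)r+1,\dots,jr\}$. The *view* $\Pi_{r,j}(\xi)$ lists in order the $r-d$ windows contained in $I_j$, with each window outside $O_r$ replaced by a symbol $*$. It is a continuous function of $\xi_{I_j}$ with values in a compact metric space. Let $\mu_r$ be its law under $\lambda^{\otimes\mathbb Z}$.

For a random element $\chi$ of $\Xi^{\mathbb Z}$, let $\mathrm{err}_{m,r}(\chi)$ be the total variation distance between $\sum_{j\le m}\delta_{\Pi_{r,j}(\chi)}$ and the point measure of $m$ independent variables with law $\mu_r$.

**Proposition 1.** *There is a measurable $\zeta:\Omega\to\Xi$ such that $\mathrm{err}_{m,r}\big((\zeta\circ T^i)_i\big)\le\gamma_{mr}$ for all $m\ge1$ and $r>d$.*

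*Proof of Theorem 1 from Proposition 1.* Put $h=H(\zeta,\zeta\circ T^{-1},\dots,\zeta\circ T^{-d})$. If $r\le R(u)$ then $u\ge u^{(r)}$, so a window outside $O_r$ gives $X_i\vee u=u$. Hence $(X_i\vee u)_{(j-1)r+d<i\le jr}$ is a fixed function of the $j$-th view, and the same function serves for $X^*$. Shifting time by $d$ gives (ii).

For a Borel set $S$, the variable $m^{-1}N_m^{u,r}(S)$ lies in $[0,1]$ and has mean $\mathbb P(B_1^{u,r}\in S)$. By (ii), the means for $X$ and $X^*$ differ by at most $\gamma_{mr}$. Letting $m\to\infty$ gives (i). $\square$

### A.3. Codes which shuffle blocks

We now work on $\Omega\times\Xi^{\mathbb Z}$ with the measure $\mathbb P\otimes\lambda^{\otimes\mathbb Z}$. Write $\xi_i^K$ for the first $K$ digits of $\xi_i$.

A *code* is a map $F:\Omega\times\Xi^{\mathbb Z}\to\Xi^{\mathbb Z}$ of the following form. There are integers $K,D$, a finite-valued measurable $G$ on $\Omega$ and a function $\varphi$ such that
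$$F(\omega,\xi)_i^K=\varphi\big(G(T^i\omega),\xi^K_{i-D},\dots,\xi^K_{i+D}\big),\tag{2}$$
and the later digits of $F(\omega,\xi)_i$ are those of $\xi_i$. The output is a stationary sequence. We may always increase $K$ or refine $G$ without changing $F$ or $D$.

A code is *faithful at level $R_0$* if $w_i(F(\omega,\xi))=w_i(\xi)$ whenever one of these two windows lies in $O_{R_0}$.

A code *shuffles $r$-blocks with radius $\varrho$* if there are a sequence $\Theta(\omega,\xi)\in\Xi^{\mathbb Z}$ and a permutation $\pi=\pi_{\omega,\xi}$ of $\mathbb Z$, both measurable in $(\omega,\xi)$, such that for every $\omega$:

- **(S.1)** $\Theta(\omega,\cdot)$ preserves $\lambda^{\otimes\mathbb Z}$.
- **(S.2)** $|\pi(j)-j|\le\varrho$, and both $\pi(j)$ and $\Theta(\omega,\xi)_{I_j}$ depend on $\xi$ only through the blocks $\xi_{I_k}$ with $|k-j|\le\varrho$.
- **(S.3)** $\Pi_{r,j}\big(F(\omega,\Theta(\omega,\xi))\big)=\Pi_{r,\pi(j)}(\xi)$ for all $j$.

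A code faithful at level $R_0$ shuffles $r$-blocks with radius $0$ for every $r\ge R_0$, because $O_r\subset O_{R_0}$.

We call a code *admissible* if it is faithful at some level $R_0>d$ and shuffles $r$-blocks, with a common radius, for all $r>d$. The identity is admissible.

**Lemma 2.** *If $F$ shuffles $r$-blocks with radius $\varrho$, then $\mathrm{err}_{m,r}(F)\le2\varrho^24^\varrho/m$.*

*Proof.* We may assume $\varrho\ge1$ and $m>2\varrho$. Put $s=2\varrho$, $\mu=\mu_r$ and $y_k=\Pi_{r,k}(\xi)$. By (S.1) and (S.3), the point measure of the first $m$ views of $F$ has the law of $N=\sum_{j=1}^m\delta_{y_{\pi(j)}}$.

The set $\pi\{1,\dots,m\}$ contains $J=\{\varrho+1,\dots,m-\varrho\}$. Its other $s$ elements form a random subset $Q$ of the $4\varrho$ indices outside $J$ in $\{1-\varrho,\dots,m+\varrho\}$. The complement of $\pi\{1,\dots,m\}$ is $\pi\{j\le0\}\cup\pi\{j>m\}$. By (S.2), $Q$ is therefore determined by $\omega$ and the blocks with index outside $J$.

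Thus $(y_k)_{k\in Q}$ is independent of $(y_k)_{k\in J}$. Summing over the possible values of $Q$ shows that its law is at most $16^\varrho\mu^{\otimes s}$. Let $p\le16^\varrho$ be its symmetrized density. Then $N$ has the law of the point measure of a vector whose density with respect to $\mu^{\otimes m}$ is
$$P_m(y)=\binom ms^{-1}\sum_{|S|=s}p(y_S).$$

By stationarity, $\mathbb EN=m\nu$, where $\nu$ is the law of one view of $F$. Also $\mathbb EN\ge(m-s)\mu$. This holds for all large $m$, so $\nu\ge\mu$ and hence $\nu=\mu$. It follows that the one-dimensional marginal density of $p$ equals one.

We now compute the variance as in Hoeffding [1948]. The variables $p(y_S)$ and $p(y_{S'})$ are uncorrelated under $\mu^{\otimes m}$ when $|S\cap S'|\le1$. Otherwise their covariance is at most $16^\varrho$. The proportion of pairs with $|S\cap S'|\ge2$ is at most $s^4/m^2$. Hence
$$\mathrm{err}_{m,r}(F)\le\tfrac12\sqrt{\mathrm{Var}\,P_m}\le\frac{4^\varrho s^2}{2m}.\qquad\square$$

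### A.4. Coupling: removing the randomness of the first digits

**Lemma 3.** *Let $F$ be an admissible code, let $V$ be a finite-valued function on $\Omega$, and let $k\ge1$ and $\epsilon_0>0$. There is a constant $C$ such that, for all $n_0\ge1$ and $0<\eta\le\epsilon_0/2$, there are an admissible code $F'$ and a function $V':\Omega\to\{0,1\}^k$ with:*

*(a) $\mathrm{err}_{m,r}(F')\le C/(mr)$ for all $m\ge1$ and $r>d$;*

*(b) $d_{TV}\big((V,(F'_i)_{0\le i\le n_0}),\ (V,(F_i)_{0\le i\le n_0})\big)\le\eta$;*

*(c) the first $k$ digits of $F'_0$ equal $V'$ with probability at least $1-\epsilon_0$.*

It is essential that $C$ does not depend on $n_0$ or $\eta$.

*Proof.* Let $F$ have data $K,D,G,\varphi$, level $R_0$ and radius $\varrho$. Refine $G$ so that it determines $V$. Put $\epsilon=\epsilon_0/(8D+4)$, and let $\mathsf h$ be the binary entropy function.

Choose $R_1\ge R_0$ such that $p=\lambda^{\otimes(d+1)}(O_{R_1})$ satisfies
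$$(d+1)p+\sqrt{\mathsf h(p)/2}<\epsilon.\tag{3}$$
Then increase $K$ so that $K\ge k$ and $O_{R_1}$ depends only on the first $K$ digits. We call these digits *coarse* and the others *fine*. Put $A=\{0,1\}^K$ and $M=2D+R_1$.

**Step 1: types.** Let $L>2M$, and let $z=(z_0,\dots,z_{L-1})$ be a word of values of $G$. For $x\in A^L$, formula (2) defines output letters
$$y_i=\varphi(z_i,x_{i-D},\dots,x_{i+D}),\qquad D\le i<L-D.$$
The *type* $\mathbf t_z(x)$ consists of four items:

1. The first $M$ and the last $M$ letters of $x$.
2. For each $d<r<R_1$, each residue $a$ modulo $r$ and each word of $A^r$, the number of occurrences of that word in $(y_i)_{D\le i<L-D}$ starting at a position congruent to $a$.
3. The set of $i\in[d,L)$ at which the window of $x$ lies in $O_{R_1}$.
4. The letters of $x$ on the union $J$ of those windows.

Let $\nu_{\mathbf t}$ be the uniform law on the words of type $\mathbf t$, and let $\nu$ be the uniform law on $A^L$. We claim that for $L$ large, for every $z$, and for $x$ with law $\nu$,
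$$\mathbb E\,\bar d(\nu_{\mathbf t_z(x)},\nu)\le\epsilon.\tag{4}$$

Let $\rho_{\mathbf t}$ be the product law which has the letters of item 4 on $J$ and is uniform elsewhere. Then $\bar d(\rho_{\mathbf t},\nu)\le|J|/L$, and $\mathbb E|J|\le(d+1)pL$. Moreover
$$\mathrm{KL}(\nu_{\mathbf t}\|\rho_{\mathbf t})=(L-|J|)\log|A|-\log\#\{x:\mathbf t_z(x)=\mathbf t\}.$$
Write $\mathrm{Ent}$ for Shannon entropy. The mean of this quantity is $\mathrm{Ent}(\mathbf t_z(x))-\mathbb E|J|\log|A|$.

Given items 1–3, item 4 has entropy at most $\mathbb E|J|\log|A|$. Item 3 has entropy at most $L\mathsf h(p)$. Items 1 and 2 take at most $\mathcal N_L=|A|^{2M}(L+1)^{R_1^2|A|^{R_1}}$ values. Marton's and Jensen's inequalities now bound the left side of (4) by
$$(d+1)p+\sqrt{\tfrac12\big(\mathsf h(p)+L^{-1}\log\mathcal N_L\big)}.$$
By (3), this is below $\epsilon$ for large $L$. Fix such an $L$, and a Rokhlin tower with base $\Omega_0$, height $L$ and measure at least $1-\epsilon$.

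**Step 2: the new code.** Draw a word $W$ with law $\nu$. Given $W$, draw for each pair $(z,\mathbf t)$ a word $c(z,\mathbf t)$ such that $(W,c(z,\mathbf t))$ is a $\bar d$-optimal coupling of $\nu$ and $\nu_{\mathbf t}$. Call the family $\big(W,(c(z,\mathbf t))_{z,\mathbf t}\big)$ a *codebook*. Its law $\kappa$ has finite support, on which $c(z,\mathbf t)$ always has type $\mathbf t$.

Let $U:\Omega\to\operatorname{supp}\kappa$ be measurable; it will be chosen in Step 4. The *tower intervals* of $\omega$ are the disjoint intervals $[t,t+L)$ with $T^t\omega\in\Omega_0$. On such an interval, let $z=(G(T^{t+i}\omega))_{0\le i<L}$ and let $x$ be the coarse word of $\xi$. Replace $x$ by the word $c(z,\mathbf t_z(x))$ of the codebook $U(T^t\omega)$. Leave the fine digits, and all sites outside tower intervals, unchanged.

Call the result $\Psi(\omega,\xi)$, and put
$$F'(\omega,\xi)=F(\omega,\Psi(\omega,\xi)).$$
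This is a code.

Let $\mathbf w(\omega)\in A^{\mathbb Z}$ equal the word $W$ of $U(T^t\omega)$ on each tower interval $[t,t+L)$, and a fixed letter elsewhere. Let $V'(\omega)$ be the first $k$ digits of $\varphi(G(\omega),\mathbf w_{-D},\dots,\mathbf w_D)$.

**Step 3: admissibility and (a), for any $U$.** Items 3 and 4 show that $\Psi$ is faithful at level $R_1$ for windows inside a tower interval. By item 1, it changes no other window. Since $O_{R_1}\subset O_{R_0}$, the composition $F'$ is faithful at level $R_1$. In particular $\mathrm{err}_{m,r}(F')=0$ for $r\ge R_1$.

Now fix $d<r<R_1$ and an input $\theta\in\Xi^{\mathbb Z}$. By item 1, the outputs $F(\omega,\theta)$ and $F'(\omega,\theta)$ can differ only on the intervals $[t+M-D,\,t+L-M+D)$. A block $I_j$ meeting such an interval lies inside $[t+D,\,t+L-D)$, because $M=2D+R_1$. By item 2, the coarse $r$-blocks inside the latter interval form the same multiset for the two outputs.

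There is therefore a permutation $\sigma$ of $\mathbb Z$, moving blocks only within tower intervals, such that
$$F'(\omega,\theta)^K_{I_j}=F(\omega,\theta)^K_{I_{\sigma(j)}}\qquad\text{for all }j.$$
Take the lexicographically first choice on each interval. It depends only on $\omega$ and the coarse digits of $\theta$ on that interval.

Define $\theta'$ as follows: its coarse digits are those of $\theta$, and its fine digits on $I_j$ are the fine digits of $\theta$ on $I_{\sigma(j)}$. Since $\sigma$ does not depend on the fine digits, the map $\theta\mapsto\theta'$ preserves $\lambda^{\otimes\mathbb Z}$. Codes leave fine digits in place, so with all digits included we have
$$F'(\omega,\theta')_{I_j}=F(\omega,\theta)_{I_{\sigma(j)}} .$$

Apply this to $\theta=\Theta(\omega,\xi)$, where $(\Theta,\pi)$ is the pair given by the admissibility of $F$. Then $\Theta'=\theta'$ and $\pi'=\pi\circ\sigma$ satisfy (S.1)–(S.3) for $F'$, with radius $\varrho+L$. Hence $F'$ is admissible. Lemma 2 gives (a) with
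$$C=2R_1(\varrho+L)^24^{\varrho+L}.$$

**Step 4: choice of $U$.** Consider first the *ideal* construction, in which the codebooks $U(T^t\omega)$ are replaced by i.i.d. codebooks with law $\kappa$, independent of $(\omega,\xi)$.

Given $\omega$, each tower word is then replaced by a uniform word of the same type, independently over intervals. So $\Psi(\omega,\xi)$ still has law $\lambda^{\otimes\mathbb Z}$ given $\omega$, and $(\omega,F')$ has the law of $(\omega,F)$.

By (4), the expected number of sites of a tower interval where $\Psi^K$ differs from $\mathbf w$ is at most $\epsilon L$. By stationarity, summing over the levels of the tower and adding its complement,
$$\mathbb P(\Psi_i^K\ne\mathbf w_i)\le\epsilon L\,\mathbb P(\Omega_0)+\epsilon\le2\epsilon .$$
By (2), the first $k$ digits of $F'_0$ differ from $V'$ with probability at most $(2D+1)2\epsilon=\epsilon_0/2$.

The triple $\big(V,V',(F'_i)_{0\le i\le n_0}\big)$ is a fixed function of $\xi$ and of the values of $(G,\mathbf 1_{\Omega_0},U)$ at $T^i\omega$ for $|i|\le n_0+D+L$. Apply Lemma 1 to $(G,\mathbf 1_{\Omega_0})$ and $\kappa$. It gives a function $U$ for which the law of the triple is within $\eta$ of its ideal law. This proves (b) and (c). $\square$

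### A.5. Proof of Proposition 1

We construct admissible codes $F^{(k)}$ and functions $V_k:\Omega\to\{0,1\}^k$ such that, for all $m$ and $r>d$,
$$\mathrm{err}_{m,r}(F^{(k)})\le(1-2^{-k})\gamma_{mr},\qquad\mathbb P\big(\text{the first $k$ digits of }F_0^{(k)}\text{ differ from }V_k\big)\le2^{-k}.\tag{5}$$

Start with the identity and the empty word. Given $F^{(k)}$ and $V_k$, apply Lemma 3 with $k+1$ digits and $\epsilon_0=2^{-k-1}$. Once $C$ is known, choose $n_0$ such that $n\gamma_n\ge2C$ for all $n\ge n_0$. Then take
$$\eta=2^{-k-2}\min(1,\gamma_1,\dots,\gamma_{n_0}).$$
Let $F^{(k+1)}$ and $V_{k+1}$ be the resulting code and function.

For $mr\ge n_0$, part (a) bounds the error by $\gamma_{mr}/2$. For $mr<n_0$, part (b) shows that the error increases by at most $\eta$. Together with (c), this proves (5) at rank $k+1$.

By (b), (c) and (5),
$$\mathbb P(V_{k+1}\text{ does not extend }V_k)\le2^{-k-1}+2^{-k}+\eta\le2^{1-k}.$$
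By the Borel–Cantelli lemma, the words $V_k(\omega)$ almost surely converge digit by digit to some $\zeta(\omega)\in\Xi$. By (5) and stationarity, $F_i^{(k)}(\omega,\xi)\to\zeta(T^i\omega)$ in probability for every $i$.

Views are continuous, so for fixed $m$ and $r$ the corresponding point measures converge in law. Total variation distance is lower semicontinuous under weak convergence. The bound in (5) therefore passes to $(\zeta\circ T^i)_i$. This proves Proposition 1, and with it Theorem 1. $\square$

### A.6. Proofs of Corollary 1 and Theorem 2

We first note that (ii) also controls outer probabilities. Let $S$ be any permutation-invariant set of $m$-tuples of blocks. Take a measurable hull of $S$ for the product law and intersect its images under all permutations. The result is a symmetric measurable hull, and hence an event determined by the point measure. Consequently
$$\mathbb P^*(\text{the blocks of }X\text{ lie in }S)\le\mathbb P^*(\text{independent copies lie in }S)+\gamma_{mr}.\tag{6}$$

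Corollary 1 is Theorem 1 with $d=0$, $H(x)=x$, $u=-\infty$ and $r=1$. Its last assertion follows from (6) and the portmanteau theorem for closed sets.

For Theorem 2 we follow the blocking argument of Drees and Rootzén [2010], observing that it uses only symmetric functions of the blocks. For large $n$ we have $d\le l_n\le r_n$ and $2r_n\le R(u_n)$. Part (i) of Theorem 1, with $r=2r_n$, identifies the law of $Y_n$.

By part (ii), each of the following unordered collections is within $o(1)$ in total variation of independent copies:

- the shortened blocks $Y_{n,j}^{[r_n-l_n]}$, by taking $r=r_n$;
- the full blocks of odd index, by taking $r=2r_n$;
- the full blocks of even index, by stationarity.

(a) Put $c_n=\sqrt{nv_n}$ and
$$b_n(f)=\mathbb E\Delta_n(f)+\mathbb E\big[\overline{\Delta_n(f)}\,\mathbf 1\{|\overline{\Delta_n(f)}|\le c_n\}\big].$$
By (C.3), truncation and Chebyshev's inequality, a sum of at most $m_n$ independent copies of $\Delta_n(f)-b_n(f)$ is $o_P(c_n)$. The same then holds for the sums over the odd blocks and over the even blocks of $X$. Hence
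$$Z_n(f)=c_n^{-1}\sum_{j\le m_n}\big(f(Y_{n,j}^{[r_n-l_n]})-\mathbb Ef(Y_n)+b_n(f)\big)+o_P(1).$$
The same expansion holds for the independent blocks $\dot Y_{n,j}$.

The main term is a symmetric function of the shortened blocks. So, jointly over finitely many $f$, it has the same asymptotic law in the two cases. For independent blocks, (C.1), (C.2) and the Lindeberg–Feller theorem give the stated Gaussian limit.

(b) By (T) and (6), the odd and even parts of $Z_n$ are asymptotically tight, and hence so is their sum. Together with (a), this gives weak convergence [van der Vaart and Wellner, 1996, Theorem 1.5.4]. $\square$

### A.7. Proof of Theorem 3

Fix $r>l$ and $f$. The sum $f(B_1)+f(B_2)$ is a bounded function of the first block of spacing $2r$. Apply the hypothesis to the sum of the first $2m$ terms, once with spacing $r$ and once with spacing $2r$. Comparing the limit variances gives $\mathrm{Cov}(f(B_1),f(B_2))=0$. By polarization,
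$$\mathrm{Cov}(f(B_1),g(B_2))+\mathrm{Cov}(g(B_1),f(B_2))=0\tag{7}$$
for all bounded measurable $f$ and $g$.

Fix $s\ge1$ and bounded measurable $\phi,\psi$ on $\mathbb R^s$. Let $\phi_i$ and $\psi_i$ be their centered values at $(E_{i+1},\dots,E_{i+s})$. For $r\ge s+l$, let $f$ be $\phi$ of the last $s$ entries of a block, and let $g$ be $\psi$ of the first $s$ entries. Then (7) reads
$$\mathbb E[\phi_{-l-s}\psi_0]=-\mathbb E[\psi_0\,\phi_{2r-l-s}].$$

The hypothesis with spacing $2(s+l)$, together with stationarity, shows that the averages of $\phi_i$ along every progression of step $2(s+l)$ tend to zero in probability. They are bounded, so they also tend to zero in $L^1$. Averaging the last display over $r$ gives $\mathbb E[\phi_{-l-s}\psi_0]=0$.

Since $s$, $\phi$ and $\psi$ are arbitrary, $(E_i)_{i\le-l}$ and $(E_i)_{i\ge1}$ are independent. $\square$

### A.8. Proof of Theorem 4

Put $u_k=1-b^{-k}$. Almost surely $X^*_{i-1}=\{bX^*_i\}$, and $X_t^*>u_k$ exactly when $\xi_{t-k+1}=\dots=\xi_t=b-1$.

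We first bound the waiting time for an excess of $X^*$. Among $2b^k$ consecutive times, let $S$ count the times $t$ in the second half at which
$$\xi_{t-k}\ne b-1,\qquad\xi_{t-k+1}=\dots=\xi_t=b-1.$$
Two such events are disjoint if they share a digit, and independent otherwise. Hence $\mathbb ES=1-1/b\ge1/2$ and $\mathbb ES^2\le\mathbb ES+(\mathbb ES)^2$, so $\mathbb P(S>0)\ge1/3$. Disjoint stretches give independent counts. Therefore
$$\mathbb P\big(X_t^*\le u_k\text{ for all }0\le t<N\big)\le(2/3)^{\lfloor N/(2b^k)\rfloor}.\tag{8}$$

For the process $X$, let $t_k(i)$ be the first $t\ge i$ with $X_t>u_k$. Put
$$\widetilde X_i^{(k)}=\big\{b^{\,t_k(i)-i}X_{t_k(i)}\big\},$$
with value $0$ if $t_k(i)=\infty$. Applied to $X^*$, this formula returns $X_i^*$ almost surely.

Let $N_k=\lceil6b^{k+1}\log k\rceil$, and consider the event
$$\mathcal E_k=\Big\{t_{k+1}(0)<N_k,\quad\widetilde X_0^{(k)}=\widetilde X_0^{(k+1)},\quad\widetilde X_{-1}^{(k)}=\{b\widetilde X_0^{(k)}\}\Big\}.$$
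It is determined by $(X_i\vee u_k)_{-1\le i<N_k}$. For large $k$, the length $N_k+1$ is at most the value of $r$ in the theorem at $u=u_k$. So $\mathcal E_k$ has the same probability for $X$ as for $X^*$, and (8) gives
$$\mathbb P(\mathcal E_k^c)\le\tfrac32\,k^{-3\log(3/2)}.$$
This is summable, since $3\log(3/2)>1$.

By the Borel–Cantelli lemma and stationarity, each $\widetilde X_i^{(k)}$ is almost surely eventually constant in $k$. The limit $\widetilde X$ is a factor of $X$ and satisfies $\widetilde X_{i-1}=\{b\widetilde X_i\}$.

On $\{t_k(0)<N_k\}$, the variable $\widetilde X_0^{(k)}$ has the same sub-probability law as for $X^*$, and the probability of this event tends to one. Hence $\widetilde X_0$ is uniform. The uniform marginal and the backward recursion determine the law of a stationary process, so $\widetilde X$ has the law of $X^*$. Its digits $\lfloor b\widetilde X_i\rfloor$ are independent and uniform on $b$ symbols, which gives the entropy bound. $\square$
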